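\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{\bf Which ARMA Models Exist for\\ Zero Inflated Count Time Series?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large share of zeros restricts the serial correlation that a count series can have. This article determines which autoregressive moving average (ARMA) autocorrelation functions are compatible with a given count distribution, such as the zero inflated negative binomial. Each such function has a critical amplitude, which finite linear programs compute to any prescribed accuracy. Above this amplitude no stationary series exists. Below it, the marginal distribution and the autocorrelations at all lags are attained exactly by a finite state hidden Markov model, which mixes geometrically and has an observation driven form. We also prove a sharp count version of Herglotz's theorem. If at least half of the counts are zero, every normalized spectral density bounded below by $1-\mu^2/(2\sigma^2)$ is attainable, where $\mu$ and $\sigma^2$ are the marginal mean and variance, and no smaller bound suffices. The best constant is identified for other count distributions as well. Below the critical amplitude the series of maximum entropy is unique and absolutely regular, which gives a canonical count analogue of the Gaussian ARMA process.
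\end{abstract}

\section{Introduction}

Weekly disease counts often contain many zeros and are serially correlated. For Gaussian data, the marginal parameters and the autocorrelation function can be chosen separately, since by Herglotz's theorem every nonnegative spectral density belongs to some process. Counts do not allow this. Two counts that are usually zero cannot be strongly negatively correlated, and further restrictions involve many time points at once.

Sathish, Mukhopadhyay and Tiwari (2022) argued that zero inflated counts need both AR and MA components. Following Davis, Dunsmuir and Streett (2003), they placed ARMA recursions in the linear predictors of a conditional zero inflated negative binomial (ZINB) distribution, and they assumed geometric ergodicity. Their construction prescribes neither the marginal distribution nor the autocorrelations of the counts. It leaves a basic question open. For which ARMA coefficients is there a stationary series, preferably a geometrically mixing one, with a given ZINB distribution and exactly those ARMA autocorrelations?

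Several model classes give partial answers. The mixture models of Jacobs and Lewis (1978) and the thinning models of McKenzie (1988) have nonnegative autocorrelations. Renewal constructions allow some negative ones (Cui and Lund, 2009; Koshkin and Cui, 2011). Random rounding gives ARMA-like autocorrelations without prescribing the marginal (Wei\ss\ and Zhu, 2024). The most flexible class in common use transforms a latent Gaussian series (Cario and Nelson, 1996; Jia et al., 2023). It attains every feasible correlation for a single pair of counts, but we show below that it misses attainable ARMA models with arbitrarily small autocorrelations.

Existence has also been studied without reference to a model class, mostly for binary series and point processes. Necessary and sufficient conditions are known in the form of infinite families of inequalities (McMillan, 1955; Kuna, Lebowitz and Speer, 2011). They do not provide a mixing process, and even for binary MA(1) series Caglioti et al.\ (2006) obtain only bounds on the feasible range. Constructions at low density are due to Koralov (2005) and Kuna, Lebowitz and Speer (2007). For random vectors of fixed length, Ghosh and Henderson (2002) reach the interior of the feasible set by linear programming. A time series has infinitely many correlations, all of which must be matched.

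In this article we answer the question for all ARMA orders and all finite variance count distributions with an atom at zero. The contributions are as follows.
\begin{enumerate}
\item[(i)] We characterize the attainable ARMA autocorrelations, with an explicit error bound for finite computations, and show that finite state hidden Markov models attain all those below the critical amplitude (Theorem \ref{main}). This is a converse to the fact that such models have ARMA autocorrelations (Poskitt and Chung, 1996).
\item[(ii)] We find the best lower bound on the spectral density that guarantees existence (Theorem \ref{spec}), and explicit thresholds under heavy zero inflation (Theorem \ref{heavy}).
\item[(iii)] We prove that the maximum entropy series is unique and absolutely regular everywhere below the critical amplitude (Theorem \ref{ent}).
\end{enumerate}

Section 2 introduces the model class, and Section 3 contains the main results. Section 4 compares them with the latent Gaussian approach, and Section 5 concludes.

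\section{Proposed Statistical Model}

Let $F$ be a distribution on $\{0,1,2,\ldots\}$ with mean $\mu$, finite variance $\sigma^2$ and zero probability $p_0=F(0)\in(0,1)$. Put
\[
p_+=1-p_0,\qquad v=\mu^2/\sigma^2,\qquad \beta=v\min(1,p_0/p_+)^2 .
\]
Thus $\beta=v$ when $p_0\ge1/2$. The Cauchy--Schwarz inequality gives $v\le p_+/p_0$. For the ZINB distribution with mixing probability $\pi$, NB mean $\lambda$ and dispersion $k$,
\begin{equation}\label{zinb}
p_0=\pi+(1-\pi)\Big(\frac{k}{k+\lambda}\Big)^k,\qquad
v=\frac{\lambda(1-\pi)}{1+\lambda\pi+\lambda/k}.
\end{equation}

A sequence $\rho=(\rho(h))_{h\ge1}$ is \emph{attainable} if some strictly stationary series $(Y_t)$ with marginal $F$ has $\operatorname{Corr}(Y_t,Y_{t+h})=\rho(h)$ for every $h\ge1$. Let $\A$ be the set of attainable sequences. The \emph{critical amplitude} of $\rho$ and its reciprocal are
\[
s(\rho)=\sup\{s\ge0:s\rho\in\A\},\qquad N(\rho)=1/s(\rho).
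\]
By an \emph{ARMA sequence} we mean the autocorrelations at lags $h\ge1$, not all zero, of a causal ARMA$(p,q)$ process. Multiplication by $s\in(0,1)$ corresponds to adding white noise, and gives an ARMA$(p,\max(p,q))$ sequence. ARMA sequences decay geometrically, so
\[
M=\sum_{h\ge1}h|\rho(h)|<\infty .
\]

The proposed models are the following. Let $(S_t)$ be a stationary Markov chain on a finite set, with an irreducible and aperiodic transition matrix $Q$. Given the chain, the counts are independent and $Y_t$ has distribution $G_{S_t}$. We call this a \emph{regular hidden Markov model} if $Y_t$ has marginal $F$ and, for some $\eta\in(0,1)$,
\begin{equation}\label{reg}
\eta F(y)\le G_i(y)\le F(y)/\eta\qquad\text{for all }i\text{ and }y .
\end{equation}
The series inherits geometric $\beta$-mixing from the chain. It is also observation driven. If the row vector $W_t$ is the conditional distribution of $S_t$ given the past counts, then
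\[
P(Y_t=y\mid\text{past})=\sum_iW_{t,i}G_i(y),\qquad W_{t+1}\propto W_t\Delta(Y_t)Q,
\]
where $\Delta(y)=\operatorname{diag}(G_i(y)/F(y))$. When $Q^n$ is positive, all products of $n$ factors $\Delta(y)Q$ have entries between two positive constants. By Birkhoff's contraction theorem, the recursion forgets its starting value geometrically, uniformly in the data.

\subsection{Some properties of the attainable set}

\begin{lemma}\label{basic}
The set $\A$ is convex, contains $0$ and is closed under pointwise limits. If $\rho\in\A$ and $0<r<1$, then $(r^h\rho(h))_{h\ge1}\in\A$.
\end{lemma}
\begin{proof}
Independent counts attain $0$. Mixing two laws with marginal $F$ averages their autocorrelations, because their means agree. The stationary laws with marginal $F$ form a weakly compact set, and $Y_0Y_h\le(Y_0^2+Y_h^2)/2$ is uniformly integrable over this set. This proves closedness.

For the last claim, cut the time axis between $t$ and $t+1$ with probability $1-r$, independently over $t$. Fill the segments with independent copies of the series. Two times at distance $h$ lie in the same segment with probability $r^h$.
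\end{proof}

It follows that $N$ is subadditive and positively homogeneous, and that $\rho\in\A$ if and only if $N(\rho)\le1$.

\subsection{Block models}

A \emph{block} is a random vector $(Y_1,\ldots,Y_T)$ of random length $T\ge1$, with $ET<\infty$, whose coordinates each have distribution $F$ conditionally on $T$. Place independent copies of a block end to end, and take the stationary version. Given all the lengths, each count has distribution $F$ and different blocks are independent. The series therefore has marginal $F$, and the renewal reward formula gives its autocorrelations as
\begin{equation}\label{block}
\psi(h)=\frac{1}{\sigma^2ET}\,E\sum_{t=1}^{T-h}(Y_t-\mu)(Y_{t+h}-\mu).
\end{equation}

A block is \emph{finite state} if it is generated by running a finite Markov chain until absorption, with each visited state emitting an independent count from $F$ or from $F$ conditioned on a set. Restarting the chain on absorption, and deleting unreachable states, makes the resulting series a hidden Markov model with an irreducible chain. Let $\B\subset\A$ be the set of sequences \eqref{block} obtained from finite state blocks.

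\begin{lemma}\label{pairs}
The set $\B$ is convex and contains every finitely supported sequence $e$ with $\|e\|_1\le\beta/2$. For every summable $e$,
\begin{equation}\label{lip}
N(e)\le2\|e\|_1/\beta .
\end{equation}
\end{lemma}
\begin{proof}
Choosing block $i$ with probability proportional to $w_i/ET_i$ gives the convex combination $\sum_iw_i\psi_i$ in \eqref{block}. The block of length one gives $0$.

Let $\zeta,\zeta'$ be Bernoulli$(p_+)$ variables with $P(\zeta=\zeta'=1)=p_+^2+d$. This is possible whenever $|d|\le\min(p_0,p_+)^2$. Replace each one by an independent draw from $F(\cdot\mid Y>0)$. The resulting counts have distribution $F$ and correlation $vd/p_+^2$, which can be any $c\in[-\beta,\beta]$. We call them a \emph{$c$-pair}.

Fill a block of length $2h$ with independent $c$-pairs at positions $(t,t+h)$, $1\le t\le h$. Then $\psi$ equals $c/2$ at lag $h$ and zero at all other lags. Convexity proves the first assertion, and closedness of $\A$ gives \eqref{lip}.
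\end{proof}

Using a separate block for each lag would require infinitely many states. The next lemma matches the whole tail of an ARMA sequence with a single block. The invariant polytope in its proof is a standard device in positive realization theory (Benvenuti and Farina, 2004).

\begin{lemma}\label{tail}
For an ARMA$(p,q)$ sequence $\rho$, there are numbers $a_H\to0$ such that $(\rho(h)1_{\{h\ge H\}})_{h\ge1}\in a_H\B$ for all $H>q$.
\end{lemma}
\begin{proof}
We may assume that the tail is not zero. Put $z_h=(\rho(h),\ldots,\rho(h+p-1))^T$. The Yule--Walker equations give $z_{h+1}=Cz_h$ for $h>q$, where the companion matrix $C$ has spectral radius less than some $\alpha<1$.

Let $\mathcal P$ be the convex hull of the points $\pm(C/\alpha)^nu$, where $n\ge0$ and $u$ ranges over the coordinate vectors. These points tend to zero, so all but finitely many lie in the unit $\ell^1$ ball, which is the hull of the points with $n=0$. Hence $\mathcal P$ is a polytope. It contains $z_H/\|z_H\|_1$ and satisfies $(C/\alpha)\mathcal P\subset\mathcal P$. Writing points of $\mathcal P$ as averages of vertices, we obtain a Markov chain $(X_n)$ on the vertices with
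\[
EX_0=z_H/\|z_H\|_1,\qquad E(X_{n+1}\mid X_n)=CX_n/\alpha .
\]
Its first coordinate has mean $EX_{n,1}=\alpha^{-n}\rho(H+n)/\|z_H\|_1$. Put $B=\max_{x\in\mathcal P}|x_1|$.

Let $D$ be independent of the chain, with $P(D=n)=(1-\alpha)\alpha^n$ for $n\ge0$. Take a block of length $T=H+D+1$. Given $D$ and the chain, let its first and last counts form a $c$-pair with $c=\beta X_{D,1}/B$, and let the other counts be independent with distribution $F$. This block is finite state. Its state records the indicator $\zeta$ of the first count, a counter up to $H$, the current vertex and, at the final position, the indicator $\zeta'$.

By \eqref{block}, $\psi(h)=0$ for $h<H$, and
\[
\psi(H+n)=\frac{\beta(1-\alpha)}{B\|z_H\|_1ET}\,\rho(H+n),\qquad n\ge0 .
\]
So we may take $a_H=B\|z_H\|_1ET/\{\beta(1-\alpha)\}$. This tends to zero, because $ET=H+1/(1-\alpha)$ and $z_H$ decays geometrically.
\end{proof}

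\section{Existence Theory}

\subsection{The critical amplitude}

Fix a window length $L\ge2$ and a truncation level $K\ge1$. For $Y\sim F$ let
\[
U=\min(Y,K),\qquad \bar y(U)=E(Y\mid U),\qquad \tau_K^2=E\{Y-\bar y(U)\}^2/\sigma^2 .
\]
Then $\tau_K\to0$ as $K\to\infty$. Let $s_{L,K}$ be the supremum of the $s\ge0$ for which there is a vector $(U_1,\ldots,U_L)$, with each coordinate distributed as $U$, such that
\begin{equation}\label{lp}
\big|\sigma^{-2}\Cov\{\bar y(U_i),\bar y(U_j)\}-s\rho(j-i)\big|\le2\tau_K,\qquad1\le i<j\le L .
\end{equation}
The means are fixed, so this is a finite linear program in $s$ and the joint probabilities.

\begin{theorem}\label{main}
Let $\rho$ be an ARMA sequence of any order.
\begin{enumerate}
\item[(a)] For all $L$ and $K$,
\[
\frac1{s_{L,K}}\le\frac1{s(\rho)}\le\frac{1+2L\tau_K/\beta}{s_{L,K}}+\frac{2M}{\beta L}.
\]
The sequence $\rho$ is attainable if and only if $s(\rho)\ge1$, or equivalently $s_{L,K}\ge1$ for all $L$ and $K$.
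\item[(b)] The sequence $\rho$ is attained by a regular hidden Markov model if and only if $s(\rho)>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that $(Y_t)$ attains $s\rho$, and put $U_t=\min(Y_t,K)$. By the Cauchy--Schwarz inequality, replacing one argument $Y_t$ of a covariance by $\bar y(U_t)$ changes it by at most $\tau_K\sigma^2$. Hence $s$ is feasible in \eqref{lp}, and $s_{L,K}\ge s(\rho)$.

Conversely, let $s>0$ be feasible. Draw $(U_1,\ldots,U_L)$, and then draw the counts independently from $F(\cdot\mid U=U_t)$. This is a finite state block. By \eqref{block} and \eqref{lp}, its sequence $\psi\in\B$ satisfies
\[
|\psi(h)-s(1-h/L)_+\rho(h)|\le2\tau_K(1-h/L)_+ .
\]
Therefore
\begin{equation}\label{split}
\rho=\psi/s+e,\qquad\|e\|_1\le M/L+L\tau_K/s,\qquad e(h)=\rho(h)\ \text{ for }h\ge L .
\end{equation}
Subadditivity and \eqref{lip} give $N(\rho)\le1/s+2\|e\|_1/\beta$, which proves the upper bound. Letting $K\to\infty$ and then $L\to\infty$ gives the last assertion.

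(b) Suppose that $1<s<s(\rho)$. Then $s$ is feasible for all $L$ and $K$. Choose $L$, then $K$, then $H>\max(L,q)$, so that in \eqref{split}
\[
a:=1/s+2\|e\|_1/\beta+a_H<1 .
\]
Apply Lemma \ref{pairs} to the part of $e$ at lags below $H$, and Lemma \ref{tail} to the rest. By convexity, $\rho\in a\B$.

Choose $\eta\in(0,1)$ with $(1-\eta)^2>a$. Then $\rho/(1-\eta)^2$ is attained by a mixture of finite state blocks in which the block of length one has positive weight. That block gives the hidden chain a loop, so the chain is aperiodic. Now replace each emission distribution $G_i$ by $(1-\eta)G_i+\eta F$. The marginal is still $F$, while $E(Y_t\mid S_t)-\mu$ is multiplied by $1-\eta$. The autocorrelations thus become $\rho$. Each original $G_i$ has a bounded density with respect to $F$, so \eqref{reg} holds with a suitable constant.

Conversely, suppose that a regular model attains $\rho$. The functions $(G_i-\eta F)/(1-\eta)$ are probability distributions. Using them as emissions preserves the marginal and attains $\rho/(1-\eta)^2$. Hence $s(\rho)>1$.
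\end{proof}

Whenever $s(\rho)\ne1$, a single sufficiently large linear program therefore either proves that no stationary series exists or leads to an exact model.

\subsection{A sharp spectral criterion}

Write $m\cx F$ if $E\varphi(m)\le E\varphi(Y)$ for $Y\sim F$ and every convex $\varphi$. Strassen (1965) proved that this holds exactly when $m$ and $Y$ have a coupling with $E(Y\mid m)=m$. If $(m_t)$ is stationary and $m_0\cx F$, we can draw the $Y_t$ conditionally independently from this coupling. This gives a stationary series with marginal $F$ and
\begin{equation}\label{lift}
\Cov(Y_0,Y_h)=\Cov(m_0,m_h),\qquad h\ge1 .
\end{equation}

Let $\Theta$ be uniform on $[0,2\pi)$ and independent of $R\ge0$. Define
\begin{equation}\label{kappa}
\kappa=\sup\Big\{\frac{ER^2}{2\sigma^2}:\ \mu+R\cos\Theta\cx F\Big\}.
\end{equation}
The constraint is equivalent to $R\le\mu$ together with the finitely many inequalities
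\[
E(j-\mu-R\cos\Theta)_+\le E(j-Y)_+,\qquad j\in\mathbb Z,\quad 0<j<2\mu .
\]
Indeed, given $R\le\mu$ these inequalities are automatic at the other integers. Between consecutive integers the left side is convex in $j$ and the right side is affine.

The extreme cases are persistent cycles. For distinct $\omega_1,\ldots,\omega_d\in[0,\pi]$ and positive weights $w_j$ summing to one, put
\begin{equation}\label{cycle}
\rho_r(h)=r^h\sum_{j=1}^dw_j\cos\omega_jh,\qquad0<r\le1 .
\end{equation}
For $r<1$ this is an ARMA sequence.

\begin{lemma}\label{lines}
As $r\uparrow1$, $s(\rho_r)\downarrow s(\rho_1)$. Moreover, $s\rho_1$ is attainable if and only if there is a complex random vector $(A_j)$, with the same law as $(e^{i\omega_j}A_j)$, such that
\[
m_t=\mu+\sum_j\operatorname{Re}(A_je^{i\omega_jt})
\]
satisfies $m_0\cx F$ and $\Cov(m_0,m_h)=s\sigma^2\rho_1(h)$ for all $h\ge0$.
\end{lemma}
\begin{proof}
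The first assertion follows from Lemma \ref{basic}, and sufficiency follows from \eqref{lift}.

Suppose that $(Y_t)$ attains $s\rho_1$. The modulus of an eigenfunction of the shift is invariant, so truncation shows that every eigenfunction is an $L^2$ limit of bounded ones. Bounded eigenfunctions span an algebra that contains the constants and is closed under conjugation. The closed span of all eigenfunctions is therefore $L^2(\mathcal K)$ for a shift invariant $\sigma$-field $\mathcal K$. Ergodicity is not needed here.

Put $m_t=E(Y_t\mid\mathcal K)$. Jensen's inequality gives $m_0\cx F$. Also, $m_0-\mu$ is the sum of the projections of $Y_0-\mu$ on the eigenspaces, so its spectral measure is the atomic part of the spectral measure of $Y_0-\mu$. That part is $s\sigma^2\sum_jw_j(\delta_{\omega_j}+\delta_{-\omega_j})/2$. Hence $m_t$ has the stated form and covariances, with $A_j$ an eigenfunction for the eigenvalue $e^{i\omega_j}$. Stationarity gives the equality in law.
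\end{proof}

For an ARMA sequence let $f(\omega)=1+2\sum_{h\ge1}\rho(h)\cos\omega h$ be the normalized spectral density, and let $f_{\min}<1$ be its minimum.

\begin{theorem}\label{spec}
\begin{enumerate}
\item[(a)] For every autocorrelation function $\rho$, the sequence $\kappa\rho$ is attainable. For every ARMA sequence,
\[
\frac{\kappa}{1-f_{\min}}\le s(\rho)\le\frac1{1-f_{\min}} .
\]
In particular, $\rho$ is attained by a regular hidden Markov model if $f_{\min}>1-\kappa$.
\item[(b)] If $2\pi,\omega_1,\ldots,\omega_d$ are linearly independent over the rationals, then $s(\rho_r)\downarrow\kappa$ as $r\uparrow1$. For each $0<c<1-\kappa$, some ARMA$(2,2)$ sequence with $f_{\min}\ge c$ is not attainable.
\item[(c)] We have $\beta/2\le\kappa\le v/2$. If $p_0\ge1/2$, then
\[
\kappa=\frac{\mu^2}{2\sigma^2}.
\]
If in addition $d=1$ and $\omega_1=2\pi a/b$ in lowest terms, with $b\ge4$ even, then $s(\rho_r)\downarrow\kappa/\cos^2(\pi/b)$.
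\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use a sinusoid with random frequency, a classical way of prescribing a spectrum (see Kay, 2010). Write $\rho(h)=E\cos\Omega h$, and take $\Omega$, $R$ and $\Theta$ independent, with $R$ admissible in \eqref{kappa}. The series $m_t=\mu+R\cos(\Theta+\Omega t)$ is stationary and has autocovariances $\rho(h)ER^2/2$. By \eqref{lift} and closedness, $\kappa\rho\in\A$.

For an ARMA sequence, apply this to the autocorrelations $\rho/(1-f_{\min})$ of the spectral density $(f-f_{\min})/(1-f_{\min})$. The upper bound holds because the spectral density $1-s+sf$ of $s\rho$ must be nonnegative. The last claim follows from Theorem \ref{main}(b).

(b) Let $s\rho_1$ be attainable, and take $(A_j)$ from Lemma \ref{lines}. By Kronecker's theorem, the multiples of $(\omega_j)$ are dense in the torus. The law of $(A_j)$ is thus invariant under all coordinatewise rotations, so the law of $\sum_jA_j$ is rotation invariant. Consequently $m_0$ is distributed as $\mu+R\cos\Theta$ with $R=|\sum_jA_j|$, and
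\[
s\sigma^2=\Var m_0=ER^2/2\le\kappa\sigma^2 .
\]
With (a), this gives $s(\rho_1)=\kappa$. For the second claim take $d=1$ and the sequence $(1-c)\rho_r$, with $r$ close to one.

(c) Since $m\cx F$ implies $m\ge0$, every admissible $R$ is at most $\mu$. So $\kappa\le v/2$. In the other direction, every variable $m$ with mean $\mu$ and values in $[0,\mu/p_+]$ is dominated in convex order by the variable with the same mean supported on the two endpoints. That variable is $E(Y\mid1_{\{Y>0\}})$, so $m\cx F$. Taking $R=\mu\min(1,p_0/p_+)$ gives $\kappa\ge\beta/2$. The two bounds coincide when $p_0\ge1/2$.

Now let $\omega_1=2\pi a/b$. In Lemma \ref{lines}, one of the phases $\arg A_1+\omega_1t$ is within $\pi/b$ of $\pi$ modulo $2\pi$. Since $m_t\ge0$ for all $t$, we get $|A_1|\cos(\pi/b)\le\mu$. Hence
\[
s\sigma^2=E|A_1|^2/2\le\mu^2/\{2\cos^2(\pi/b)\}.
\]
For equality, let $\Theta'$ be uniform on the odd multiples of $\pi/b$ modulo $2\pi$, and put $m_t=\mu+\mu\cos(\Theta'+\omega_1t)/\cos(\pi/b)$. This series is stationary. As $b$ is even, it takes values in $[0,2\mu]\subset[0,\mu/p_+]$, so \eqref{lift} applies.
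\end{proof}

The critical amplitude thus depends on the arithmetic of the frequency. This rules out a description of the attainable region by finitely many polynomial inequalities, such as the one available for causality.

\begin{corollary}\label{semi}
If $p_0\ge1/2$, the set of causal ARMA$(2,2)$ coefficient vectors with attainable autocorrelations is not semialgebraic.
\end{corollary}
\begin{proof}
Suppose that it is. Let $s,r\in(0,1)$ and $x=\cos\omega\in(-1,1)$. The sequence $sr^h\cos\omega h$ is the ARMA$(2,2)$ sequence with AR coefficients $(2rx,-r^2)$ and first two autocorrelations $srx$ and $sr^2(2x^2-1)$. Autocorrelations are rational functions of the coefficients. By the Tarski--Seidenberg theorem, the set
\[
\{x:\ \text{for some }s\in(\kappa,1),\ (sr^h\cos\omega h)_{h\ge1}\in\A\text{ for all }r\in(0,1)\}
\]
is then a finite union of points and intervals. But $\kappa=v/2\le1/2$, and Theorem \ref{spec}(b) and (c) show that this set is countably infinite.
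\end{proof}

\subsection{Heavy zero inflation}

If $s\rho$ is attainable, then $EY_0Y_h=\mu^2+s\sigma^2\rho(h)\ge0$. When $\rho_-=-\inf_h\rho(h)$ is positive, this gives the pairwise bound
\begin{equation}\label{frechet}
s(\rho)\le v/\rho_- .
\end{equation}
For a fixed ARMA sequence this bound is asymptotically exact as zeros take over, in line with the low density results of Kuna, Lebowitz and Speer (2007). For persistent cycles, Theorem \ref{spec} shows that it is too large by a factor of two. The next theorem locates the transition.

\begin{theorem}\label{heavy}
Let $F$ vary among the distributions with $p_0\ge1/2$.
\begin{enumerate}
\item[(a)] Let $\rho$ be a fixed ARMA sequence. If $\rho_->0$, then $s(\rho)/v\to1/\rho_-$ as $p_+\to0$. If $\rho\ge0$, then $s(\rho)\ge1/(2\|\rho\|_1)$ for every $F$.
\item[(b)] Let $\rho_r(h)=r^h\cos\omega h$ with $\omega/(2\pi)$ fixed and irrational, and let $r\uparrow1$. Then
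\[
\frac{s(\rho_r)}v\longrightarrow
\begin{cases}1&\text{if }p_+/(1-r)\to0,\\ 1/2&\text{if }v/(1-r)\to\infty.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first construct a sparse block. Let $g$ be a sequence with values in $[0,\Gamma]$, where $\Gamma\ge1$, and let $L\le1/(\Gamma p_+)$. Choose the set of nonzero positions in $\{1,\ldots,L\}$ to be $\{i,j\}$ with probability $p_+^2g(|i-j|)$, to be $\{i\}$ with probability $p_+-p_+^2\sum_{j\ne i}g(|i-j|)$, and to be empty otherwise. The listed probabilities are nonnegative and sum to at most $Lp_+\le1$. Draw the nonzero counts independently from $F(\cdot\mid Y>0)$. Each count has distribution $F$, and $EY_iY_j=\mu^2g(|i-j|)$ for $i\ne j$. By \eqref{block},
\begin{equation}\label{sparse}
N\big((1-h/L)_+\{g(h)-1\}\big)\le1/v .
\end{equation}

(a) Take $g=1+\rho/\rho_-$, $\Gamma=1+1/\rho_-$ and $L=\lfloor1/(\Gamma p_+)\rfloor$. Since $\beta=v$, \eqref{frechet}, \eqref{sparse} and \eqref{lip} give
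\[
\rho_-\le vN(\rho)\le\rho_-+2M/L ,
\]
and $L\to\infty$. If $\rho\ge0$, use the blocks of length $2h$ from Lemma \ref{pairs}, but with equal counts in each pair. They attain correlation $1/2$ at lag $h$ alone. Convexity and closedness finish the proof.

(b) Here $\rho_-\to1$, so $\limsup s(\rho_r)/v\le1$. Write
\[
r^h=\sum_{L\ge1}c_L(1-h/L)_+,\qquad c_L=L(1-r)^2r^{L-1},\qquad\sum_Lc_L=1 .
\]
For $L\le1/(2p_+)$ apply \eqref{sparse} with $g(h)=1+\cos\omega h$. The remaining terms of $\rho_r$ sum to $c$ times an autocorrelation function, where Markov's inequality gives
\[
c=\sum_{L>1/(2p_+)}c_L\le4p_+/(1-r).
\]
Theorem \ref{spec} bounds their contribution to $N$ by $2c/v$. Thus $vN(\rho_r)\le1+c$, which proves the first case.

In the second case, put $a=s(\rho_r)/v$. This is bounded, and $a\ge1/2$ by Theorem \ref{spec}. Let $(Y_t)$ attain $s(\rho_r)\rho_r$. Choose integers $n$ with $nv\to\infty$ and $n(1-r)\to0$. Since $v\le1$, also $n\to\infty$. Put
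\[
Z_j=\frac1{n\mu}\sum_{t=1}^nY_te^{-ij\omega t}.
\]
For fixed $j$,
\[
E|Z_j|^2=\frac1{n^2}\sum_{t,u=1}^ne^{-ij\omega(t-u)}\{1+a\cos\omega(t-u)\}+o(1).
\]
This is $1+o(1)$ for $j=0$, $a/2+o(1)$ for $j=1$, and $o(1)$ for $j\ge2$. The counts and the Fej\'er kernel are nonnegative, so for all $\theta$ and $J\ge2$,
\[
Z_0+2\sum_{j=1}^{J-1}(1-j/J)\operatorname{Re}(Z_je^{ij\theta})\ge0 .
\]
Choosing $\theta$ with $Z_1e^{i\theta}=-|Z_1|$ gives $2(1-1/J)|Z_1|\le Z_0+2\sum_{j=2}^{J-1}|Z_j|$. Taking $L^2$ norms, we get $(1-1/J)\sqrt{2a}\le1+o(1)$. As $J$ is arbitrary, $a\to1/2$.
\end{proof}

For ZINB distributions with fixed $\lambda$ and $k$, \eqref{zinb} shows that $v$ and $p_+$ have the same order. The transition is then governed by $p_+/(1-r)$, the expected number of nonzero counts in one correlation time.

\subsection{A canonical model}

Many series share the same marginal and autocorrelations. The Gaussian ARMA process is singled out by having the largest entropy rate for its autocovariances, which is the principle behind Burg (1975). The same principle selects a unique count model. For a stationary law $P$, let $P_-$ and $P_+$ be the laws of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge1}$. Let $H_0$ be the entropy of $F$, which is finite because $\mu$ is.

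\begin{theorem}\label{ent}
Let $\rho$ be an ARMA sequence with $s(\rho)>1$. Among the stationary laws with marginal $F$ and autocorrelations $\rho$, exactly one law $P$ has the largest entropy rate. It is time reversible and absolutely regular ($\beta$-mixing), and
\begin{equation}\label{info}
\KL(P\,\|\,P_-\otimes P_+)+\KL(P_-\otimes P_+\,\|\,P)\le\frac{2H_0M}{\beta\{1-1/s(\rho)\}} .
\end{equation}
If only the marginal and the first $L$ autocorrelations are prescribed, every entropy maximizer is a Markov chain of order $L$. These chains converge weakly to $P$ as $L\to\infty$.
\end{theorem}

The proof is in Appendix A.

\section{A Comparative Study}

Consider the ZINB distribution with $\lambda=5$, $k=2$ and mixing probability $1/2$. Here $p_0\approx0.54$, $v=5/12$ and $\kappa=5/24$. Every ARMA sequence with $f_{\min}>19/24$ is attained by a regular hidden Markov model, whatever its order.

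For weekly data with a persistent annual cycle, take the autocorrelations $sr^h\cos(2\pi h/52)$, where $s$ is the share of the variance due to the cycle. As $r\uparrow1$, Gaussian theory allows any $s\le1$, and the pairwise bound \eqref{frechet} allows $s$ up to about $0.417$. By Theorem \ref{spec}(c), the true limit is $\kappa/\cos^2(\pi/52)\approx0.209$.

We next compare the proposed class with latent Gaussian models $Y_t=F^{-1}(\Phi(X_t))$. Here $(X_t)$ is a stationary standard Gaussian series with arbitrary autocorrelations, $\Phi$ is the normal distribution function, and $F^{-1}$ is the quantile function. For this class Theorem \ref{spec}(a) fails with every positive constant in place of $\kappa$.

\begin{corollary}
Let $\omega/(2\pi)$ be irrational and $0<s<\kappa$. The ARMA$(2,2)$ sequence $sr^h\cos\omega h$ is attained by a regular hidden Markov model for every $r\in(0,1)$. It is attained by no latent Gaussian model when $r$ is sufficiently close to one.
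\end{corollary}
\begin{proof}
The first claim follows from Theorems \ref{main}(b) and \ref{spec}(a). For the second, the Hermite expansion of $F^{-1}\circ\Phi$ gives
\[
\rho_Y(h)=\sum_{j\ge1}\ell_j\rho_X(h)^j,\qquad\ell_j\ge0,\quad\sum_j\ell_j=1 .
\]
The transformation is monotone and nonconstant, so $\ell_1>0$. It is not affine, so $\ell_j>0$ for some $j\ge2$.

Suppose that latent Gaussian models exist along a sequence $r\uparrow1$. A weak limit $\nu$ of their latent spectral measures on the circle then satisfies
\[
\sum_j\ell_j\nu^{*j}=(1-s)\,\mathrm{Unif}+\frac s2(\delta_\omega+\delta_{-\omega}).
\]
If $\nu$ had no atoms, neither would the left side. Since $\ell_1>0$ and $\nu$ is symmetric, its atoms are at $\omega$ and $-\omega$. The left side then has an atom at $j\omega$ for some $j\ge2$, and the right side does not.
\end{proof}

\section{Concluding Remarks}

We have characterized the ARMA autocorrelation functions that a zero inflated count series can have. Apart from the critical case $s(\rho)=1$, requiring a finite state space and geometric mixing excludes none of them. The constant $\kappa$ gives the exact worst case loss relative to the Gaussian theory, and it has a closed form when at least half of the counts are zero.

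The results concern ARMA structure in the second order sense, so the conditional mean need not be linear in the past. The linear programs and the hidden chains can be large near the critical amplitude. At that amplitude a stationary series exists, but we make no claim about its mixing. We have also not proved a mixing rate for the maximum entropy model. It would be useful to know whether its rate is always geometric.

\section*{Appendix A: Proof of Theorem \ref{ent}}

The idea resembles Landau's argument against phase coexistence in one dimension. Rare random cuts change the autocorrelations only slightly, so they can add only a little entropy. This limits how well a cut can be detected from the counts.

\medskip\noindent\emph{Existence.} Let $P_n$ be the law of $n$ consecutive counts. Its entropy is $nH_0-\KL(P_n\,\|\,F^{\otimes n})$, which is upper semicontinuous on the stationary laws with marginal $F$. So is the entropy rate $\mathsf H(P)$, the infimum over $n$ of these entropies divided by $n$. By the compactness used in Lemma \ref{basic}, the entropy rate has a maximum $\mathcal H(\rho')$ for each $\rho'\in\A$. The entropy rate is affine in $P$, so $\mathcal H$ is concave, with values in $[0,H_0]$.

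Put $\delta=\beta\{1-N(\rho)\}/2>0$. Suppose that $\rho+e\in\A$ and $0<\|e\|_1<\infty$. By \eqref{lip}, $\rho-\delta e/\|e\|_1\in\A$. The sequence $\rho$ is a convex combination of these two sequences, with weight $\delta/(\delta+\|e\|_1)$ on $\rho+e$. Concavity gives
\begin{equation}\label{hlip}
\mathcal H(\rho+e)\le(1+\|e\|_1/\delta)\mathcal H(\rho)\le\mathcal H(\rho)+H_0\|e\|_1/\delta .
\end{equation}

\medskip\noindent\emph{The information bound.} Let $P$ be any maximizer. Cut it as in Lemma \ref{basic}, using independent Bernoulli$(\varepsilon)$ variables $\xi_t$, where $\xi_t=1$ marks a cut between $t$ and $t+1$. The resulting series $\tilde Y$, with law $\tilde P$, has autocorrelations $(1-\varepsilon)^h\rho(h)$. Their $\ell^1$ distance from $\rho$ is at most $\varepsilon M$. By \eqref{hlip},
\begin{equation}\label{up}
\mathsf H(\tilde P)\le\mathsf H(P)+\varepsilon H_0M/\delta .
\end{equation}

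Write $H$ for entropy, $I$ for mutual information and $\tilde Y_a^b=(\tilde Y_a,\ldots,\tilde Y_b)$. Then
\[
H(\tilde Y_1^n)=H(\tilde Y_1^n\mid\xi)+I(\tilde Y_1^n;\xi).
\]
Let $H_j$ be the entropy under $P$ of $Y_0$ given the preceding $j$ counts, so that $H_j\downarrow\mathsf H(P)$. A time point has exactly $j$ predecessors in its segment with probability $\varepsilon(1-\varepsilon)^j$. The chain rule gives
\[
n^{-1}H(\tilde Y_1^n\mid\xi)\longrightarrow\mathsf H(P)+\varepsilon\sum_{j\ge0}(1-\varepsilon)^j\{H_j-\mathsf H(P)\}.
\]
Fix $l\ge1$ and put $V=\tilde Y_{1-l}^{l}$. Since the $\xi_t$ are independent, for $n\ge2l$,
\[
I(\tilde Y_1^n;\xi)\ge\sum_{t=l}^{n-l}I(\tilde Y_1^n;\xi_t)\ge(n-2l+1)I(V;\xi_0).
\]
Moreover, $I(V;\xi_0)\ge\varepsilon\KL(\mathcal L(V\mid\xi_0=1)\,\|\,\mathcal L(V))$, where $\mathcal L$ denotes a law. As $\varepsilon\to0$, these two laws converge to $P_l\otimes P_l$ and $P_{2l}$ respectively.

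Insert these bounds in \eqref{up}, subtract $\mathsf H(P)$, divide by $\varepsilon$ and let $\varepsilon\to0$. Monotone convergence and lower semicontinuity of $\KL$ give
\[
\sum_{j\ge0}\{H_j-\mathsf H(P)\}+\KL(P_l\otimes P_l\,\|\,P_{2l})\le H_0M/\delta .
\]
The sum is at least $\sum_{j<l}(H_j-H_{j+l})=\KL(P_{2l}\,\|\,P_l\otimes P_l)$. Letting $l\to\infty$ proves \eqref{info} for every maximizer.

\medskip\noindent\emph{Uniqueness.} By \eqref{info}, $P$ and $P_-\otimes P_+$ have the same null sets. Suppose that an event of the past agrees $P$-almost surely with an event of the future. The two events then agree under the product law, where they are independent, so their probability is zero or one. Every shift invariant event agrees almost surely with both a past event and a future event. Hence every maximizer is ergodic. The average of two distinct maximizers would be a nonergodic maximizer, so there is only one. Time reversal preserves the constraints and the entropy rate, and therefore preserves $P$.

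\medskip\noindent\emph{Absolute regularity.} For a stationary series on a countable alphabet with finite marginal entropy, the past and future tail $\sigma$-fields agree up to null sets (Rokhlin and Sinai, 1961). By the preceding paragraph they are trivial. Let $D=dP/d(P_-\otimes P_+)$. For almost every fixed past, the conditional expectation of $D$ under $P_+$ given $(Y_t)_{t\ge n}$ is a reverse martingale. It converges to $1$ in $L^1(P_+)$, and its $L^1$ distance from $1$ is at most $2$. Integrating over the past shows that the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge n}$ approaches the product of its marginals in total variation. This is absolute regularity.

\medskip\noindent\emph{Markov approximation.} Let $P^{(L)}$ maximize the entropy rate given $F$ and $\rho(1),\ldots,\rho(L)$. The stationary Markov chain of order $L$ with the same law for $L+1$ consecutive counts satisfies the same constraints. Its entropy rate is strictly larger unless $P^{(L)}$ is itself Markov of order $L$. So $P^{(L)}$ is such a chain. Also $\mathsf H(P^{(L)})\ge\mathsf H(P)$. Every weak limit point satisfies all the constraints and, by upper semicontinuity, is a maximizer. It therefore equals $P$, and compactness gives the convergence. \qed

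\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Benvenuti, L. and L. Farina (2004). A tutorial on the positive realization problem. \emph{IEEE Transactions on Automatic Control} 49, 651--664.

Burg, J. P. (1975). \emph{Maximum Entropy Spectral Analysis}. PhD thesis, Stanford University.

Caglioti, E., T. Kuna, J. L. Lebowitz and E. R. Speer (2006). Point processes with specified low order correlations. \emph{Markov Processes and Related Fields} 12, 257--272.

Cario, M. C. and B. L. Nelson (1996). Autoregressive to anything: time-series input processes for simulation. \emph{Operations Research Letters} 19, 51--58.

Cui, Y. and R. Lund (2009). A new look at time series of counts. \emph{Biometrika} 96, 781--792.

Davis, R. A., W. T. M. Dunsmuir and S. B. Streett (2003). Observation-driven models for Poisson counts. \emph{Biometrika} 90, 777--790.

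Ghosh, S. and S. G. Henderson (2002). Chessboard distributions and random vectors with specified marginals and covariance matrix. \emph{Operations Research} 50, 820--834.

Jacobs, P. A. and P. A. W. Lewis (1978). Discrete time series generated by mixtures. I: Correlational and runs properties. \emph{Journal of the Royal Statistical Society, Series B} 40, 94--105.

Jia, Y., S. Kechagias, J. Livsey, R. Lund and V. Pipiras (2023). Latent Gaussian count time series. \emph{Journal of the American Statistical Association} 118, 596--606.

Kay, S. (2010). Representation and generation of non-Gaussian wide-sense stationary random processes with arbitrary PSDs and a class of PDFs. \emph{IEEE Transactions on Signal Processing} 58, 3448--3458.

Koralov, L. (2005). The existence of pair potential corresponding to specified density and pair correlation. \emph{Letters in Mathematical Physics} 71, 135--148.

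Koshkin, S. and Y. Cui (2011). Binomial ARMA count series from renewal processes. arXiv:1112.4554.

Kuna, T., J. L. Lebowitz and E. R. Speer (2007). Realizability of point processes. \emph{Journal of Statistical Physics} 129, 417--439.

Kuna, T., J. L. Lebowitz and E. R. Speer (2011). Necessary and sufficient conditions for realizability of point processes. \emph{Annals of Applied Probability} 21, 1253--1281.

McKenzie, E. (1988). Some ARMA models for dependent sequences of Poisson counts. \emph{Advances in Applied Probability} 20, 822--835.

McMillan, B. (1955). History of a problem. \emph{Journal of the Society for Industrial and Applied Mathematics} 3, 119--128.

Poskitt, D. S. and S.-H. Chung (1996). Markov chain models, time series analysis and extreme value theory. \emph{Advances in Applied Probability} 28, 405--425.

Rokhlin, V. A. and Ya. G. Sinai (1961). Construction and properties of invariant measurable partitions. \emph{Doklady Akademii Nauk SSSR} 141, 1038--1041.

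Sathish, V., S. Mukhopadhyay and R. Tiwari (2022). Autoregressive and moving average models for zero-inflated count time series. \emph{Statistica Neerlandica} 76, 190--218. arXiv:2004.10732.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

Wei\ss, C. H. and F. Zhu (2024). Mean-preserving rounding integer-valued ARMA models. arXiv:2402.15772.

\endgroup
\end{document}
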